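# Does the Advantage of Pseudo-Labeling Survive a Smaller Stride? Matching Bounds for a Signal-Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou, Chen, Cao and Gu (2023) separated semi-supervised from supervised learning for a two-layer $\mathrm{ReLU}^q$ network whose stride equals its filter size $d$. They left smaller strides open. We determine how many labels gradient descent needs at stride $d/k$, $k\ge2$, in their model with noise level $d^\epsilon$, $0<\epsilon<1/8$. We assume that $\epsilon\ne1/12$, that the signal is nearly orthogonal to its shifts, and that $k$ is polynomially smaller than both $\sqrt d$ and $d^{q(1/4-\epsilon)}$. For small learning rates, quasi-polynomial training time and sample sizes in a range containing the threshold, the test error drops from $1/2-o(1)$ to $o(1)$ at
$$n^*=\max\Big\{1,\ \min\big\{d^{2\epsilon}k^{-1/2},\ d^{3\epsilon-1/4}k^{\chi}\big\}\Big\}$$
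labels, up to polylogarithmic factors. Here $\chi=1/(2q)$ for $\epsilon<1/12$ and $\chi=1/2$ for $\epsilon>1/12$. Pseudo-label pre-training succeeds at all these strides, provided the pseudo-labeler has a constant advantage for both positions of the signal. Hence, for $k=\Theta(d^\kappa)$ in this range, the separation with polylogarithmically many labels survives exactly when $2q(1/4-3\epsilon)<\kappa<4\epsilon$.

## 1 Introduction

Pseudo-labeling trains a network on labels produced by a weaker model. Kou et al. (2023a) explained its benefit through a case study in which each input has one signal patch and one louder noise patch. A convolutional neural network (CNN) trained on polylogarithmically many labels memorizes the noise. The same CNN, pre-trained on many pseudo-labels, learns the signal.

Their convolution visits exactly two windows, and these coincide with the two patches. Memorizing a noise window therefore teaches the network nothing about the signal. In their conclusion they name strides smaller than the filter size as a direction for future work.

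A smaller stride creates windows that straddle both patches. A filter that memorizes such a window also stores a shifted piece of the signal. We show that this side effect can be enough to generalize, and we compute when it is. Under Condition 4.1 below, our contributions are as follows.

- We prove matching upper and lower bounds on the number of labels that supervised training needs, for $k\geq 2$ and $\epsilon\ne1/12$. The lower bound holds at every stopping time up to a quasi-polynomial horizon. The upper bound holds long after the training set has been fitted.
- We show that the exponent of this threshold can jump at $\epsilon=1/12$. The cause is an avalanche: once one filter has memorized one example, it recruits the other examples with the same label and signal position.
- We show that $\widetilde O(1+d^{2\epsilon}/\sqrt k)$ pseudo-labels suffice for $k\ge2$, if the pseudo-labeler has a constant advantage for both signal positions. Together, these results locate the strides in our range at which the separation persists.

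**Notation.** The network has $2m$ filters, and $L=m\log d$. The symbols $\widetilde O,\widetilde\Omega$ hide factors $L^{C}$ with $C$ depending only on $q$. We write $d^{-\Omega(1)}$ for a quantity bounded by a fixed negative power of $d$, and $a=b\pm c$ for $|a-b|\le c$. Norms of arrays are entrywise. For matrices, $\|\cdot\|$ is the operator norm.

## 2 Related Work

**Feature learning on patch data.** For stride $d$, Cao et al. (2022) proved a transition in test loss at $n\cdot\mathrm{SNR}^q\approx1$, under a high-dimension assumption. In the present scaling this is $n\approx d^{q\epsilon}$. Kou et al. (2023b) treated ReLU, Oh et al. (2025) treated weak-to-strong training, and Xiang and Chakraborty (2026) treated filter alignment. All of these works apply filters to whole patches.

We borrow the signal-noise decomposition from Cao et al. (2022). The tensor power method, and the idea that the best-initialized neuron wins a race, come from Allen-Zhu and Li (2023). Their data model and that of Shen et al. (2022) allow small feature components inside noise patches. Here the mixing is produced by the architecture.

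**Overlapping convolutions.** Brutzkus and Globerson (2017), Goel et al. (2018), Du and Goel (2018), and Mori and Weber (2026) study overlapping windows when the task is to fit a convolutional teacher. The gain from averaging over shifts, which resembles one of our three mechanisms, is known for invariant kernels (Mei et al., 2021). We know of no earlier bound for the signal-noise model with straddling windows.

## 3 Problem Setup and Preliminaries

### 3.1 Data Distribution

**Definition 3.1.** Fix $\mathbf v\in\mathbb R^d$ and let $\mathbf P=\mathbf I-\mathbf v\mathbf v^\top/\|\mathbf v\|_2^2$. Draw a label $y$ and a position $\pi$ uniformly from $\{\pm1\}$, and draw $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf P)$, all independently. Set $\mathbf x=(y\mathbf v,\boldsymbol\xi)$ if $\pi=1$ and $\mathbf x=(\boldsymbol\xi,y\mathbf v)$ if $\pi=-1$.

This is the model of Kou et al. (2023a), with the position taken to be uniform. A *group* consists of the examples with a given pair $(y,\pi)$.

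### 3.2 Supervised Learning Model

Let $k$ divide $d$, and use stride $s=d/k$. The input then has $k+1$ windows of length $d$, which we index by their noise content. Define the shift $(\mathbf S_r\mathbf p)_l=p_{l+rs}$, with zero padding. The windows are
$$\mathbf z_a=y\,\mathbf S_{\pi a}\mathbf v+\mathbf S_{\pi(a-k)}\boldsymbol\xi,\qquad a=0,\dots,k.$$
A fraction $\alpha_a=a/k$ of the coordinates of $\mathbf z_a$ is noise. The network is
$$f_{\mathbf W}(\mathbf x)=\sum_{j=1}^{2m}u_j\sum_{a=0}^k\sigma(\langle\mathbf w_j,\mathbf z_a\rangle),\qquad\sigma(z)=[z]_+^q,$$
where $u_j=1$ for $j\le m$ and $u_j=-1$ otherwise. The case $k=1$ is the network of Kou et al. (2023a).

We initialize $\mathbf w_j^{(0)}\sim\mathcal N(0,\sigma_0^2\mathbf I)$ independently. We then run gradient descent with learning rate $\eta$ on
$$\frac1n\sum_{i=1}^n\ell(\widehat y_if_{\mathbf W}(\mathbf x_i)),\qquad\ell(z)=\log(1+e^{-z}),$$
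where the examples are i.i.d. In supervised learning, $\widehat y_i=y_i$. The test error is $\mathbb P(yf_{\mathbf W}(\mathbf x)\le0)$.

### 3.3 Semi-supervised Learning Model

For pre-training, $\widehat y_i=f^{\rm w}(\mathbf x_i)$ for a fixed pseudo-labeler $f^{\rm w}$ with values in $\{\pm1\}$. This is the pre-training stage of Kou et al. (2023a) with one pseudo-labeler, no labeled data and no weight decay.

## 4 Main Results

Set
$$D=\sigma_p^2d,\qquad\gamma=\sigma_p^{-2},\qquad\rho=\sigma_0\sqrt D,\qquad\theta=q\eta D/n.$$
Thus $\gamma$ is the squared signal-to-noise ratio, and $\rho$ is the scale of an initial pre-activation.

**Condition 4.1.** The constants $q>2$, $\epsilon\in(0,1/8)$ and $\delta>0$ are fixed, and $d\to\infty$. The constant $A$ is sufficiently large in terms of $q$.

1. $\sigma_p=d^\epsilon$, $\sigma_0=d^{-3/4}$, $(\log d)^{4q}\le m\le\mathrm{polylog}(d)$, and $0<\eta\le L^{-A}d^{-1-2\epsilon}$.
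2. For all $|r|,|r'|\le k$, $\ \langle\mathbf S_r\mathbf v,\mathbf S_{r'}\mathbf v\rangle=(1-|r|/k)\,d\,\mathbb 1[r=r']\pm\sqrt d\log d$.
3. $nk\le d^{1/2-\delta}$ and $k\rho^q\le d^{-\delta}$.

Item 1 follows the scaling of Kou et al. (2023a). It gives $\gamma=d^{-2\epsilon}$, $\rho=d^{\epsilon-1/4}$ and $\gamma\rho^2\sqrt d=1$. Item 2 holds with high probability for $\mathbf v\sim\mathcal N(0,\mathbf I)$, the choice in their experiments. Item 3 keeps the windows nearly orthogonal and both halves of the network small at initialization.

**Theorem 4.2 (Semi-supervised Learning: Pre-training).** Assume Condition 4.1 and $k\ge2$. Suppose that $\mathbb P(f^{\rm w}(\mathbf x)=y\mid\pi)\ge1/2+C_0$ for both values of $\pi$, where $C_0>0$ is constant. If $n\ge\max\{L^A,d^{2\epsilon}/\sqrt k\}$, then with probability $1-o(1)$ the test error is $o(1)$ at iteration
$$T_0=\big\lfloor2m^{-1/4}\rho^{2-q}/((1+n\gamma)\theta)\big\rfloor.$$

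For supervised learning, let $T_1=\lceil d\rho^{2-q}/\theta\rceil$ and $T_2=\lfloor d^{\log d}/\theta\rfloor$. Define
$$n^*=\max\Big\{1,\min\Big\{\frac1{\gamma\sqrt k},\ \frac{\rho k^\chi}\gamma\Big\}\Big\},\qquad\chi=\begin{cases}1/(2q),&\epsilon<1/12,\\1/2,&\epsilon>1/12.\end{cases}$$

**Theorem 4.3 (Supervised Learning: Upper Bound).** Assume Condition 4.1, $k\ge2$, $\epsilon\ne1/12$, and $L^An^*\le n\le d^{2\epsilon-\delta}$. With probability $1-o(1)$, uniformly over $t\in[T_1,T_2]$:

- The training loss and the test error of $f_{\mathbf W^{(t)}}$ are $o(1)$.
- For some scalar $\zeta_t>0$, the test loss of $\zeta_tf_{\mathbf W^{(t)}}$ is $o(1)$.

**Theorem 4.4 (Supervised Learning: Lower Bound).** Assume Condition 4.1 and $n\le d^{2\epsilon-\delta}$. Suppose either that $k=1$, or that $k\ge2$, $\epsilon\neq1/12$ and $n\le L^{-A}n^*$. With probability $1-o(1)$:

- The training loss is $o(1)$ uniformly over $t\in[T_1,T_2]$.
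- The test error is $1/2\pm o(1)$ uniformly over $t\le T_2$.

The upper restrictions on $n$ do not hide the threshold. Indeed, $n^*\gamma\le\max\{\gamma,\sqrt\rho\}$ and $n^*k\le\max\{k,\sqrt k/\gamma\}$. So $n=\lceil L^An^*\rceil$ is admissible for small $\delta$ whenever $k$ is polynomially smaller than $\sqrt d$ and $\rho^{-q}$. The same is true of the sample size in Theorem 4.2. Comparing exponents gives the following.

**Corollary 4.5 (Where the separation survives).** Assume items 1 and 2 of Condition 4.1 and $\epsilon\ne1/12$. Let $2\le k=\Theta(d^\kappa)$ with $0\le\kappa<\min\{1/2,q(1/4-\epsilon)\}$. Pre-training as in Theorem 4.2 succeeds. If
$$2q(1/4-3\epsilon)<\kappa<4\epsilon,$$
then supervised learning with any polylogarithmic number of labels has test error $1/2\pm o(1)$ up to time $T_2$. Otherwise it attains test error $o(1)$ with polylogarithmically many labels.

Several consequences follow.

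- *One extra window can remove the separation.* At stride $d$, the error stays at $1/2$ for all $n\le d^{2\epsilon-\delta}$. At stride $d/2$, the threshold is of order $\max\{1,d^{3\epsilon-1/4}\}$, whatever $q$ is. For $\epsilon\le q/(12q+8)$, no stride in Corollary 4.5 preserves the separation.
- *The exponent is discontinuous.* For $k=\Theta(d^{1/6})$, it tends to $1/(12q)$ as $\epsilon\uparrow1/12$, and to $1/12$ as $\epsilon\downarrow1/12$.
- *Theorem 4.2 is tight in part of the range.* True labels are an admissible pseudo-labeling. So its sample size cannot be improved by more than polylogarithmic factors when $1/(\gamma\sqrt k)$ attains the minimum in $n^*$.

Kou et al. (2023a) state their supervised lower bound for the test loss of the unscaled network, while their semi-supervised network is rescaled by a linear probe. We compare test errors, which do not depend on a positive scale. Under Theorem 4.4, every scalar multiple of the network also has test loss at least $(1/2-o(1))\log2$.

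## 5 Proof Sketch

Let $h_{j,i,a}^{(t)}=\langle\mathbf w_j^{(t)},\mathbf z_{i,a}\rangle$ and $\theta_i^{(t)}=-\theta\,\ell'(\widehat y_if_{\mathbf W^{(t)}}(\mathbf x_i))\in(0,\theta)$. Gradient descent gives exactly
$$\mathbf w_j^{(t)}=\mathbf w_j^{(0)}+\frac{u_j}D\sum_{i,a}\widehat y_ic_{j,i,a}^{(t)}\mathbf z_{i,a},\qquad c_{j,i,a}^{(t)}=\sum_{t'<t}\theta_i^{(t')}[h_{j,i,a}^{(t')}]_+^{q-1}.\tag{5.1}$$
We call $\tau_i^{(t)}=\sum_{t'<t}\theta_i^{(t')}$ the *clock* of example $i$. The *slot* $(j,r)$ consists of the triples $(j,i,a)$ with $\pi_ia=r$. These triples all contain the same shift of $\mathbf v$. The signal stored in the slot is
$$B_{j,r}=\gamma\Big(1-\frac{|r|}k\Big)\sum_{(i,a):\,\pi_ia=r}\widehat y_iy_i\,c_{j,i,a},\qquad b_{j,r}=B_{j,r}/\rho.$$

On a fresh input, and in units of $\rho^q$, the output has noise of order $\sqrt{mk}$. Its margin is roughly $\sum(b_{j,r}+b_{j,r}^q)$ (Lemma A.2). The task is therefore to compare this sum with $\sqrt k$. Put $X=n\gamma/\rho$ and
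$$\Lambda_{y,\pi}=\sum_{j:\,u_j=y}\ \sum_{a:\,\alpha_a\ge1/L}\big(b_{j,\pi a}+b_{j,\pi a}^q\big).$$

**Lemma 5.1.** Under the assumptions of Theorem 4.3, with probability $1-o(1)$, the following hold for all groups and all $t\in[T_1,T_2]$.

1. (Averaging) $\Lambda_{y,\pi}=\widetilde\Omega(nk\gamma)$.
2. (Memorization) $\Lambda_{y,\pi}=\widetilde\Omega(X/k)$. If $\epsilon>1/12$, also $\Lambda_{y,\pi}=\widetilde\Omega(\min\{X,k\})$.
3. (Avalanche) If $\epsilon<1/12$ and $k\ge L$, then $\Lambda_{y,\pi}=\widetilde\Omega(X^q)$.

In the first mechanism, every window moves a little, and the $k$ signal contributions add up. In the second, an example is memorized through a straddling window, which deposits signal of order $\gamma$, up to the window's signal fraction.

The third mechanism needs $\gamma\gg\rho$, which is the condition $\epsilon<1/12$. A single deposit then outweighs the random initialization, so the rest of the group follows it. The deposits pile up in a few slots before being raised to the power $q$.

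The next lemma shows that there is no further mechanism.

**Lemma 5.2.** Under the assumptions of Theorem 4.4, with probability $1-o(1)$, we have $\sum_{j,r}(b_{j,r}+b_{j,r}^q)\le\sqrt k$ for all $t\le T_2$.

## 6 Conclusion and Future Work

Within Condition 4.1 and for $\epsilon\neq1/12$, the stride determines whether pseudo-labels are needed, and memorization can be what makes the network generalize. We have not treated strides below about $\sqrt d$, networks with $k\rho^q\ge1$, signals correlated with their shifts, or the critical value $\epsilon=1/12$. Our lower bound concerns this network trained by gradient descent, and says nothing about other learners.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.
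- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- S. Du and S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.
- S. Goel, A. Klivans and R. Meka. Learning one convolutional layer with overlapping patches. ICML, 2018.
- Y. Kou, Z. Chen, Y. Cao and Q. Gu. How does semi-supervised learning with pseudo-labelers work? A case study. ICLR, 2023a.
- Y. Kou, Z. Chen, Y. Chen and Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. ICML, 2023b.
- S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
- F. Mori and M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.
- J. Oh, J. Song and C. Yun. From linear to nonlinear: provable weak-to-strong generalization through feature learning. NeurIPS, 2025.
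- R. Shen, S. Bubeck and S. Gunasekar. Data augmentation as feature manipulation. ICML, 2022.
- W. Xiang and S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

## A Proof for the Semi-supervised Setting

Sections A.1 and A.2 hold for any training labels and are reused in Appendix B.

### A.1 Estimates at Initialization

Let
$$\boldsymbol\xi_{i,a}=\mathbf S_{\pi_i(a-k)}\boldsymbol\xi_i,\qquad\mathbf M_r=\sigma_p\mathbf P\mathbf S_r^\top,\qquad\mathbf V_\pi=\sum_a\alpha_a^{(q-1)/2}\mathbf S_{\pi a}\mathbf v.$$
Condition 4.1 gives $\|\mathbf V_\pi\|_2^2=O(kd)$.

**Lemma A.1.** With probability $1-o(1)$, the following hold for all indices.

1. $D^{-1}\langle\mathbf z_{i,a},\mathbf z_{i',a'}\rangle=\alpha_a\mathbb 1[(i,a)=(i',a')]+y_iy_{i'}\gamma(1-\alpha_a)\mathbb 1[\pi_ia=\pi_{i'}a']\pm\widetilde O(d^{-1/2})$.
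2. For $\mathbf p\in\{\mathbf S_r\mathbf v,\mathbf V_\pi\}$, we have $|\langle\boldsymbol\xi_{i,a},\mathbf p\rangle|\le\sigma_p\|\mathbf p\|_2\log d$ and $|\langle\mathbf w_j^{(0)},\mathbf p\rangle|\le\sigma_0\|\mathbf p\|_2\log d$. The second bound also holds for $\mathbf p=\mathbf M_r^\top\mathbf M_r\mathbf z_{i,a}$.
3. $\rho^{-2}\langle\mathbf M_r\mathbf w_j^{(0)},\mathbf M_{r'}\mathbf w_{j'}^{(0)}\rangle=(1-|r|/k)\mathbb 1[(j,r)=(j',r')]\pm\widetilde O(d^{-1/2})$.
4. $h_{j,i,a}^{(0)}=\rho(\sqrt{\alpha_a}\,g_{j,i,a}\pm d^{-\Omega(1)})$ and $|g_{j,i,a}|\le\log d$. Here the $g_{j,i,a}$ are i.i.d. standard Gaussians, independent of the data, defined on a possibly enlarged probability space.

*Proof.* Item 2 is a Gaussian tail bound with a union bound.

We have $\operatorname{tr}(\mathbf S_r^\top\mathbf S_{r'})=(1-|r|/k)d\,\mathbb 1[r=r']$, and inserting $\mathbf P$ changes such a trace by at most $1$. Fact C.2(a) therefore gives item 3 and
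$$D^{-1}\langle\boldsymbol\xi_{i,a},\boldsymbol\xi_{i',a'}\rangle=\alpha_a\mathbb 1[(i,a)=(i',a')]\pm\widetilde O(d^{-1/2}).$$
Together with item 2 and Condition 4.1, this gives item 1.

Let $\mathbf K$ be the normalized Gram matrix in the last display. Then $\|\mathbf K-\operatorname{diag}(\alpha)\|=\widetilde O(nk/\sqrt d)=d^{-\Omega(1)}$. Given the data, we can write $(\langle\mathbf w_j^{(0)},\boldsymbol\xi_{i,a}\rangle)_{i,a}=\rho\mathbf K^{1/2}\mathbf g_j$ with independent standard Gaussian vectors $\mathbf g_j$. By Fact C.2(b), every coordinate of $(\mathbf K^{1/2}-\operatorname{diag}\sqrt\alpha)\mathbf g_j$ has standard deviation $d^{-\Omega(1)}$. The signal part of $h^{(0)}$ is $\widetilde O(\rho\sqrt\gamma)$ by item 2. A union bound proves item 4. ∎

From now on we work on this event. If
$$\|c\|_1\le d^{-\delta/2}\rho\sqrt d,\tag{A.1}$$
then (5.1) and items 1 and 4 give
$$h_{j,i,a}=\rho\sqrt{\alpha_a}\,g_{j,i,a}+u_j\widehat y_i\alpha_ac_{j,i,a}+u_jy_iB_{j,\pi_ia}\pm\rho\,d^{-\Omega(1)}.\tag{A.2}$$

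### A.2 The Output on a Fresh Example

We also need the condition
$$(2+n\gamma)\|c\|_2^2\le d\rho^2\min\{\gamma,\ d^{-\delta/2}/k\}.\tag{A.3}$$

**Lemma A.2.** Suppose that $\mathbf W$ has the form (5.1) and satisfies (A.1) and (A.3). Fix $(y,\pi)$, let $Y=yf_{\mathbf W}(\mathbf x)/\rho^q$ for fresh noise $\boldsymbol\xi$, and abbreviate $b=b_{j,\pi a}$.

1. $\mathbb EY=\sum_{j,a}I_{j,a}\pm\widetilde O(k\gamma+\sqrt{k\gamma})$. Here $I_{j,a}$ has the sign of $b$, and $|I_{j,a}|=O(|b|+|b|^q)$. If $u_j=y$, $\alpha_a\ge1/L$ and $b\ge0$, then $I_{j,a}=\Omega(\alpha_a^{(q-1)/2}b+b^q)$.
2. $\operatorname{Var}Y=O\big(mk+\sum_{j,a}[u_jyb]_+^{2q-2}\big)$.
3. If $\sum_{j,a}(|b|+|b|^q)\le\sqrt k$ and $\gamma\sqrt k\le L^{-A}$, then $\mathbb P(Y\le0)=1/2\pm o(1)$.

*Proof.* Write
$$Y=\sum_{j,a}u_jy\,\sigma(N_{j,a}+e_{j,a}+u_jyb_{j,\pi a}),\tag{A.4}$$
where $N_{j,a}=\langle\mathbf w_j,\mathbf S_{\pi(a-k)}\boldsymbol\xi\rangle/\rho$ and $e_{j,a}=y(\langle\mathbf w_j,\mathbf S_{\pi a}\mathbf v\rangle-u_jB_{j,\pi a})/\rho$.

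*The noise terms.* By Lemma A.1(1), the Gram matrix of the training windows has norm at most $(2+n\gamma)D$. Hence (A.3) gives
$$\sigma_p^2\|\mathbf w_j-\mathbf w_j^{(0)}\|_2^2\le\rho^2\min\{\gamma,d^{-\delta/2}/k\}.\tag{A.5}$$
The covariance $\boldsymbol\Sigma$ of $N$ is the Gram matrix of the vectors $\mathbf M_{\pi(a-k)}\mathbf w_j/\rho$. At initialization it is within $\widetilde O(k/\sqrt d)$ of $\operatorname{diag}(\alpha)$ in operator norm. By (A.5), the squared displacements of these vectors sum to $d^{-\Omega(1)}$. Fact C.2(b) then shows that $N=\mathbf U\mathbf G$, with $\mathbf G$ standard Gaussian and
$$\mathbf U=\boldsymbol\Sigma^{1/2},\qquad\|\mathbf U-\operatorname{diag}\sqrt\alpha\|=d^{-\Omega(1)}.$$

The variances $\varsigma_{j,a}^2$ of the $N_{j,a}$ admit a sharper estimate. By Lemma A.1(2) and (A.1),
$$|\langle\mathbf M_r\mathbf w_j^{(0)},\mathbf M_r(\mathbf w_j-\mathbf w_j^{(0)})\rangle|=\widetilde O(\rho\|c\|_1/d)=\widetilde O(\rho^2/\sqrt d).$$
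With (A.5), this gives $\varsigma_{j,a}^2=\alpha_a\pm\widetilde O(\gamma)$.

*The offsets.* Expanding $\mathbf w_j$ by (5.1) and using Condition 4.1,
$$e_{j,a}=\frac y\rho\Big\langle\mathbf w_j^{(0)}+\frac{u_j}D\sum_{i,a'}\widehat y_ic_{j,i,a'}\boldsymbol\xi_{i,a'},\ \mathbf S_{\pi a}\mathbf v\Big\rangle\pm\widetilde O(\gamma).$$
Apply Lemma A.1(2) and (A.1), first to $\mathbf S_{\pi a}\mathbf v$ and then to $\mathbf V_\pi$. This yields
$$|e_{j,a}|=\widetilde O(\sqrt\gamma),\qquad\Big|\sum_a\alpha_a^{(q-1)/2}e_{j,a}\Big|=\widetilde O(\sqrt{k\gamma}+k\gamma).\tag{A.6}$$

*Item 1.* For a scalar standard Gaussian $G$, let $\psi(\varsigma,e)=\mathbb E\sigma(\varsigma G+e)$. Set
$$I_{j,a}=u_jy\,[\psi(\varsigma_{j,a},e_{j,a}+u_jyb)-\psi(\varsigma_{j,a},e_{j,a})].$$
Its sign and upper bound follow from monotonicity and the mean value theorem. For the lower bound, note that $\varsigma_{j,a}G+e_{j,a}\ge\sqrt{\alpha_a}/2$ when $G\ge1$, and use $(z+b)^q-z^q\ge\max\{qz^{q-1}b,b^q\}$ for $z,b\ge0$.

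Since $\sigma$ is twice continuously differentiable,
$$\psi(\varsigma_{j,a},e_{j,a})=\alpha_a^{q/2}\,\mathbb E\sigma(G)+\alpha_a^{(q-1)/2}e_{j,a}\,\mathbb E\sigma'(G)\pm\widetilde O(\gamma).$$
The first term cancels because $\sum_ju_j=0$. The second is controlled by (A.6).

*Item 2.* Apply Fact C.2(c) in the variable $\mathbf G$, using $\|\mathbf U\|\le2$.

*Item 3.* Let $Z=\sum_{j,a}u_jy\,\sigma(\sqrt{\alpha_a}G_{j,a})$. It is a centered sum of independent terms and has variance $\Theta(mk)$. By Lyapunov's central limit theorem, $Z/\sqrt{\operatorname{Var}Z}$ is asymptotically standard Gaussian.

Item 1 gives $\mathbb E(Y-Z)=o(\sqrt{mk})$. Next use Fact C.2(c), the bound on $\mathbf U-\operatorname{diag}\sqrt\alpha$, and the inequality $|\sigma'(z+w)-\sigma'(z)|=O(|w|(|z|+|w|)^{q-2})$. They give
$$\operatorname{Var}(Y-Z)=O\Big(mk\,d^{-\Omega(1)}+\sum_{j,a}(b^2+|b|^{2q-2})\Big)=O(mk\,d^{-\Omega(1)}+k)=o(mk).$$
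So $Y/\sqrt{\operatorname{Var}Z}$ has the same Gaussian limit. ∎

The proofs of items 1 and 2 also apply when every $b$ in (A.4) is replaced by $0$.

### A.3 Proof of Theorem 4.2

Let $\lambda=m^{-1/4}/(1+n\gamma)$. The bound on $\eta$ gives $T_0\to\infty$ and $\theta T_0=(2-o(1))\lambda\rho^{2-q}$.

We show by induction that $|h-\rho\sqrt\alpha\,g|=O(\rho/\log d)$ for all triples up to time $T_0$. If this holds before time $t$, then all earlier pre-activations are at most $2\rho\log d$. Hence $\max c^{(t)}\le2\lambda\rho(2\log d)^{q-1}$, and (A.1) and (A.3) hold. Moreover,
$$\alpha c+|B|\le(1+n\gamma)\max c\le2^q\rho/\log d,$$
so (A.2) closes the induction.

Since $k\rho^q\le d^{-\delta}$, all training outputs are $o(1)$, and $\theta_i^{(t)}=(1/2+o(1))\theta$. Therefore
$$c_{j,i,a}^{(T_0)}=\lambda\rho\big(\alpha_a^{(q-1)/2}[g_{j,i,a}]_+^{q-1}\pm o(1)(1+|g_{j,i,a}|)^{q-1}\big).$$
The variables $g$ are independent of the data, and hence of the pseudo-labels. Apply Hoeffding's inequality after truncating $g$ at $\log d$. With probability $1-o(1)$, uniformly over slots,
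$$b_{j,\pi a}=(1-\alpha_a)\,n\gamma\lambda\,\big(C_\pi\alpha_a^{(q-1)/2}\pm o(1)\big),$$
where $C_\pi=\mathbb E[G]_+^{q-1}\cdot\mathbb E[\widehat y_iy_i\mathbb 1(\pi_i=\pi)]=\Omega(1)$.

As $k\ge2$, there are $\Omega(k)$ windows with $\alpha_a\in[1/3,2/3]$. Also,
$$n\gamma\lambda\ge\tfrac12m^{-1/4}\min\{1,n\gamma\}\ge\tfrac12m^{-1/4}\max\{k^{-1/2},L^A\gamma\}.$$
Lemma A.2 now gives $\mathbb EY=\Omega(mk\cdot n\gamma\lambda)=\Omega(m^{3/4}\sqrt k)$ and $\operatorname{Var}Y=O(mk)$ in each group. By Chebyshev's inequality, the test error is $O(m^{-1/2})$. ∎

## B Proof for the Supervised Setting

Throughout this appendix, $\widehat y_i=y_i$ and $n\gamma\le d^{-\delta}$. Thus $c$ and $B$ are nonnegative and nondecreasing in time.

### B.1 The Race Between Windows

A triple $(j,i,a)$ is *own* if $u_j=y_i$. Its *speed* is $\alpha_a^{q/(2q-4)}g_{j,i,a}$. A slot is *hot* if $B_{j,r}>\rho/L$, and *cold* otherwise. Put
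$$\Delta=\frac1{\log d},\qquad\tau(x)=\frac{(\rho x)^{2-q}}{q-2},\qquad Q_i=\big\|(\alpha_ac_{j,i,a})_{\text{own}}\big\|_q,$$
where the norm runs over the own triples of example $i$.

Let $\bar\Phi$ be the standard Gaussian tail, and define $x_1$ by $\bar\Phi(x_1)=\log^3d/(mk)$. Then $2\le x_1\le2\sqrt{\log d}$. An own triple with speed at least $x_1-\Delta$ is a *contender*. Since $|g|\le\log d$, any triple with speed at least $1$ has $\alpha_a\ge1/L$.

**Lemma B.1.** With probability $1-o(1)$, every example has an own triple of speed at least $x_1$, every example has $\widetilde O(1)$ contenders, and every slot has $\widetilde O(1+n/k)$ contenders.

*Proof.* By Fact C.2(d), an own triple is a contender with probability $O(\log^3d/(mk))$. At least $k\Delta$ windows have $\alpha_a\ge1-\Delta$. For these, the speed exceeds $x_1$ with probability $\Omega(\log^3d/(mk))$, by the same fact. Speeds are independent, so Chernoff and union bounds finish the proof. ∎

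**Lemma B.2.** On the events of Lemmas A.1 and B.1, the following hold for $t\le T_2$ and $x\in[1,2\sqrt{\log d}]$.

1. (A.1)–(A.3) hold, $\|B\|_q=\widetilde O(n\gamma)$, and all $h\le2\log d$. Moreover, $y_if(\mathbf x_i)=[Q_i\pm d^{-\Omega(1)}]_+^q\pm d^{-\Omega(1)}$.
2. If example $i$ has an own triple of speed at least $x$, then $\tau_i^{(t+1)}\le(1+1/L)\tau(x)$.
3. Every non-own triple has $c^{(t+1)}=\widetilde O(\rho)$. So does every own triple of speed below $x-\Delta$ whose slot is cold at time $t$, provided $\tau_i^{(t)}\le(1+O(1/L))\tau(x)$.
4. Contenders, and own triples in hot slots, have $\alpha_a\ge1/L$ and $c=\widetilde O(1)$. A hot slot $(j,r)$ with $N$ contenders satisfies
$$(1-|r|/k)\,\gamma N=\widetilde\Omega(\rho).\tag{B.1}$$
5. For $t\ge T_1$, all $Q_i\ge1$ and the training loss is $o(1)$.

*Proof.* We induct on the hypothesis that (A.1) and $\|B\|_q\le d^{-\delta/2}$ hold up to time $t$. It is trivial at $t=0$.

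*Outputs.* By (A.2), non-own triples have $h\le2\rho\log d$, and own triples have $|[h]_+-\alpha c|\le B+2\rho\log d$. Since $k\rho^q\le d^{-\delta}$, the $\ell_q$ norm of $[h]_+$ over the own triples of example $i$ is $Q_i\pm d^{-\Omega(1)}$. This proves the formula for the margin.

It also shows that one step increases $Q_i$ by at most $\theta_i^{(t)}(Q_i+1)^{q-1}$. This increment is at most $1$ when $Q_i\le\log d$. When $\log d<Q_i\le\log d+2$, we have $\theta_i^{(t)}\le\theta\exp(1-(\log d-1)^q)$. As $q>2$, increments of the second kind total less than $1$ over $T_2+1$ steps. Hence $Q_i\le\log d+2$ up to time $t+1$, and $h\le2\log d$ up to time $t$.

*Item 2.* The given triple satisfies $h\ge x_0+\alpha c$ with $x_0=\rho(\sqrt\alpha\,g-d^{-\Omega(1)})$. Here $\alpha^{1/(q-2)}x_0\ge\rho(x-d^{-\Omega(1)})$. Apply Lemma C.1(b) with $H=2\log d$ and $\theta\le qL^{-A}$. In particular, taking $x=x_1$, every clock is $O(\rho^{2-q})$.

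*Item 3.* A triple whose pre-activation stays $\widetilde O(\rho)$ has $c\le\tau_i\cdot\widetilde O(\rho^{q-1})=\widetilde O(\rho)$. This covers the non-own triples. The own triple in question satisfies $h\le x_0+\alpha c$ up to time $t$, with $x_0=\rho(\sqrt\alpha\,[g]_++2/L)$. Furthermore,
$$(q-2)\alpha x_0^{q-2}\tau_i^{(t)}\le(1+O(1/L))\Big(1-\frac\Delta{2x}\Big)^{q-2}\le1-\Omega(\Delta/x).$$
Lemma C.1(a) gives $h=\widetilde O(\rho)$.

*Item 4.* An own triple with $\alpha\ge1/L$ has $c\le LQ_i=\widetilde O(1)$. This covers the contenders. Suppose that a slot with $N$ contenders is cold at time $t'\le t$. Items 2 and 3 with $x=x_1$ give
$$B_{j,r}^{(t'+1)}\le(1-|r|/k)\,\gamma\,\widetilde O(N+n\rho).$$
The term $\widetilde O(n\gamma\rho)$ is below $\rho/(2L)$, so the slot can turn hot only if (B.1) holds. In particular, a hot slot contains a contender. All triples in a slot share the same $\alpha$, so item 4 holds up to time $t+1$.

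*Closing the induction.* There are $\widetilde O(n)$ contenders in total. By (B.1), there are $\widetilde O(n\min\{1,\gamma/\rho\})$ hot slots. Therefore, at time $t+1$,
$$\|c\|_1=\widetilde O(nk\rho+n+n^2\gamma/\rho),\qquad\|c\|_2^2=\widetilde O(nk\rho^2+n^2).$$
Using $\gamma\rho^2\sqrt d=1$,
$$\frac{\|c\|_1}{\rho\sqrt d}=\widetilde O\Big(\frac{nk}{\sqrt d}+n\gamma\rho+(n\gamma)^2\Big),\qquad\frac{\|c\|_2^2}{d\rho^2}=\widetilde O\Big(\frac{nk}d+\frac{n^2\gamma}{\sqrt d}\Big).$$
These bounds imply (A.1) and (A.3), because $nk\le d^{1/2-\delta}$, $n\gamma\le d^{-\delta}$ and $\gamma\ge d^{-1/4}$.

For each $i$, we also have $\|c_{\cdot,i,\cdot}\|_q\le LQ_i+\widetilde O(k^{1/q}\rho)=\widetilde O(1)$. Each example has at most one triple per slot, so Minkowski's inequality gives $\|B\|_q=\widetilde O(n\gamma)$. None of the hidden factors depends on $t$, and the induction closes.

*Item 5.* Since $\tau_i^{(T_1)}=O(\rho^{2-q})$, some $t<T_1$ has $\theta_i^{(t)}/\theta=O(1/d)$. At that time the margin of example $i$ is at least $\log d-O(1)$. As $Q_i$ is nondecreasing, the margin stays above $(1-o(1))\log d$. ∎

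We call a triple *frozen* if $c=\widetilde O(\rho)$. The frozen triples of an example have total $\ell_q$ norm $d^{-\Omega(1)}$. Item 5 therefore implies:

> (★) For $t\ge T_1$, any set containing all unfrozen own triples of an example has $\sum c\ge1/2$.

### B.2 Proof of Lemma 5.2 and Theorem 4.4

Let $k\ge2$. Since $1\le n\le L^{-A}n^*$, we have $n\gamma\sqrt k\le L^{-A}$ and $X\le L^{-A}k^\chi$.

In a cold slot, $b\le1$ and only contenders are unfrozen. The cold slots therefore contribute at most
$$(\gamma/\rho)\,\widetilde O(nk\rho+n)=\widetilde O(nk\gamma+X)=\widetilde O(L^{-A})\sqrt k.$$
If $\epsilon<1/12$, the hot slots contribute at most
$$\widetilde O(\|B/\rho\|_q^q)=\widetilde O(X^q)=\widetilde O(L^{-A})\sqrt k.$$
If $\epsilon>1/12$, a hot slot would require $\gamma/\rho+X/k=\widetilde\Omega(1)$, by (B.1) and Lemma B.1. But $\gamma/\rho=d^{-\Omega(1)}$ and $X/k\le L^{-A}$, so no slot is hot.

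If $k=1$, only the slots $(j,0)$ store signal. They have no contenders, so they stay cold and $b_{j,0}=\widetilde O(n\gamma)=d^{-\Omega(1)}$.

This proves Lemma 5.2. In all cases $\gamma\sqrt k\le L^{-A}$. Theorem 4.4 now follows from Lemma A.2(3) and Lemma B.2(5). ∎

### B.3 Proof of Lemma 5.1

Fix a group. Since $n\ge L^A$, it has at least $n/5$ examples with probability $1-o(1)$.

**Averaging.** Let $t_0=\lfloor\rho^{2-q}/(L\theta)\rfloor$. Up to time $t_0$, induction using (A.2) gives $h\le3\rho\log d$ and $c\le\rho$. The outputs are then $o(1)$, so every clock reaches $\theta t_0/3=\widetilde\Omega(\rho^{2-q})$.

With probability $1-o(1)$, the group has $\Omega(nmk)$ own triples with $g\ge1$ and $\alpha\in[1/3,2/3]$. Each of them always has $h\ge\rho/2$, and hence $c^{(t_0)}=\widetilde\Omega(\rho)$. Each adds $\widetilde\Omega(\gamma)$ to $\Lambda_{y,\pi}$. This proves item 1.

**Memorization.** Let $k_0=\lceil k\Delta\rceil$. Call a window *outer* if $a>k-k_0$, and *inner* if $k-2k_0<a\le k-k_0$. Define $x_2$ by $\bar\Phi(x_2)=1/(mk_0)$. Call an example *lucky* if all its own outer triples have $g<x_2$ and some own inner triple has speed at least $x_2+\Delta$.

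These two requirements are independent, and the first has probability at least $1/4$. For the second there are two cases.

- If $k_0\ge2$, inner windows have $\alpha\ge1-4\Delta$. The probability is $\Omega(1)$ by Fact C.2(d).
- If $k_0=1$, the inner window has $\alpha\ge1/2$, and $x_2\le\sqrt{2\log m}$. The probability is at least $m^{-C(q)}$.

By a Chernoff bound, the group has $\widetilde\Omega(n)$ lucky examples with probability $1-o(1)$.

Consider a lucky example. By Lemma B.2(2,3) with $x=x_2+\Delta$, its outer triples in cold slots are frozen. So each of its unfrozen own triples is a non-outer contender or lies in a hot slot. In both cases $\alpha\ge1/L$.

A non-outer window has $1-\alpha\ge\max\{\Delta,1/k\}$. A hot slot has $1-\alpha\ge1/k$, and (B.1) with Lemma B.1 also gives
$$1-\alpha=\widetilde\Omega(\min\{\rho/\gamma,\ k/X\}).$$
By (★), each lucky example adds at least $\gamma/(2\rho)$ times the smallest such value of $1-\alpha$ to $\Lambda_{y,\pi}$. This gives $\widetilde\Omega(X/k)$ in general. When $\epsilon>1/12$ we have $\rho\ge\gamma$, so it also gives $\widetilde\Omega(\min\{X,k\})$. This proves item 2.

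**Avalanche.** Define $x_3$ by $\bar\Phi(x_3)=\log^3d/(nmk)$. A *seed* is an own triple of the group with speed at least $x_3-\Delta$. As in Lemma B.1, with probability $1-o(1)$ there are $\widetilde O(1)$ seeds, and some example $i^*$ of the group has an own triple of speed at least $x_3$.

The expected number of seeds with $1-\alpha<1/L$ is $O((1/L+1/k)\log^3d)=o(1)$. We may therefore assume that every seed has $\alpha\ge1/L$ and $1-\alpha\ge1/L$. Call a slot *seeded* if it contains a seed.

*Claim.* If all clocks of the group are at most $(1+O(1/L))\tau(x_3)$ at time $t$, then all own triples of the group in unseeded slots are frozen at time $t$.

To see this, consider an unseeded slot $(j,\pi a)$ with $u_j=y$ and $a\ge1$. All its own triples belong to this group. While it is cold, Lemma B.2(3) freezes all its triples. Then $B=\widetilde O(n\gamma\rho)<\rho/L$ at the next step, so it stays cold. Slots with $a=0$ are always cold by (B.1), and their triples have speed $0$. This proves the claim.

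Let $t_1\le T_1$ be the first time at which some example of the group has $Q_i\ge1/L$. Before $t_1$, all margins in the group are $O(1/L)$. Its clocks thus agree up to a factor $1+O(1/L)$. By Lemma B.2(2) applied to $i^*$, the hypothesis of the claim holds at $t_1$.

Consequently, some triple in a seeded slot has $c^{(t_1)}=\widetilde\Omega(1)$. That slot has $B^{(t_1)}=\widetilde\Omega(\gamma)$, which exceeds $\rho$ by a power of $d$ because $\epsilon<1/12$.

Every example of the group has an own triple in this slot. By (A.2), for $t\ge t_1$ that triple satisfies
$$h^{(t)}\ge\tfrac12B^{(t_1)}+\alpha\,(c^{(t)}-c^{(t_1)}).$$
Lemma C.1(b), started at $t_1$, gives
$$\tau_i^{(t)}-\tau_i^{(t_1)}=\widetilde O(\gamma^{2-q})\le d^{-\Omega(1)}\tau(x_3).$$
So the hypothesis of the claim holds for all $t\le T_2$.

By (★), at any $t\ge T_1$ each example of the group has total coefficient at least $1/2$ in seeded slots. There are only $\widetilde O(1)$ such slots, so one of them has $b=\widetilde\Omega(n\gamma/\rho)$. This proves item 3. ∎

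### B.4 Proof of Theorem 4.3

We first show that in each group
$$\Lambda:=\Lambda_{y,\pi}=\widetilde\Omega(L^{A/4})\,(\sqrt k+k\gamma).\tag{B.2}$$
Since $n\ge L^A$, Lemma 5.1(1) handles the term $k\gamma$. It also handles $\sqrt k$ if $n\ge L^A/(\gamma\sqrt k)$. Otherwise $X\ge L^Ak^\chi$, and there are three cases.

- If $k\le L^{A/2}$, then $X/k\ge L^{A/4}\sqrt k$.
- If $k>L^{A/2}$ and $\epsilon>1/12$, then $\min\{X,k\}\ge L^{A/4}\sqrt k$.
- If $k>L^{A/2}$ and $\epsilon<1/12$, then $X^q\ge L^A\sqrt k$.

Lemma 5.1(2,3) gives (B.2) in each case.

All $b$ are nonnegative, so Lemma A.2(1) and (B.2) give $\mathbb EY=\widetilde\Omega(\Lambda)$. Slots with $\alpha<1/L$ are cold and $2q-2\ge q$, so Lemma A.2(2) gives $\operatorname{Var}Y=O(mk+\Lambda^{2-2/q})$. For large $A$, Chebyshev's inequality yields
$$\mathbb P(Y\le\mathbb EY/2)=\widetilde O(k/\Lambda^2+\Lambda^{-2/q})=o(1).$$
This bounds the test error. The training loss is bounded by Lemma B.2(5).

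For the test loss, let $Y_0$ be (A.4) with every $b$ replaced by $0$. Then $Y\ge Y_0$ pointwise, and $\mathbb E|Y_0|=\widetilde O(\sqrt k+k\gamma)$. Let $\mu$ be the smallest of the four values of $\mathbb EY$, and set $\zeta_t=\log d/(\mu\rho^q)$. Since $\ell(z)\le\log2+[-z]_+$, the loss of $\zeta_tf$ in each group is at most
$$\ell(\tfrac12\log d)+\mathbb P(Y\le\mu/2)\log2+\frac{\log d}\mu\,\mathbb E|Y_0|=o(1).\qquad∎$$

## C Auxiliary Lemmas

The first lemma is a form of the tensor power method of Allen-Zhu and Li (2023). We need the exact leading constant, so we include a proof.

**Lemma C.1.** Let $\theta_t\in[0,\theta]$, $\alpha\in[0,1]$ and $x_0>0$. Put $\tau_t=\sum_{t'<t}\theta_{t'}$ and $c_t=\sum_{t'<t}\theta_{t'}[h_{t'}]_+^{q-1}$.

(a) If $h_t\le x_0+\alpha c_t$ for $t\le T$, and $(q-2)\alpha x_0^{q-2}\tau_T\le1-\omega$ with $\omega>0$, then $h_t\le x_0\omega^{-1/(q-2)}$ for $t\le T$.

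(b) If $x_0+\alpha c_t\le h_t\le H$ for $t\le T$, then $(q-2)\alpha x_0^{q-2}\tau_{T+1}\le(1+\theta H^{q-2})^{q-1}$.

*Proof.* Let $p_0=x_0$ and $p_{t+1}=p_t+\alpha\theta_tp_t^{q-1}$. By induction, $h_t\le p_t$ in case (a) and $p_t\le h_t$ in case (b). The mean value theorem gives
$$(q-2)\alpha\theta_t(p_t/p_{t+1})^{q-1}\le p_t^{2-q}-p_{t+1}^{2-q}\le(q-2)\alpha\theta_t.$$
For (a), sum the upper bound. For (b), sum the lower bound and use $p_{t+1}/p_t\le1+\theta H^{q-2}$. ∎

**Fact C.2.** Let $\mathbf G$ be a standard Gaussian vector.

(a) (Hanson–Wright.) If $\mathbf G$ has dimension $O(d)$ and $\|\mathbf K\|\le1$, then $\mathbf G^\top\mathbf K\mathbf G=\operatorname{tr}\mathbf K\pm\sqrt d\log d$ with probability $1-e^{-\Omega(\log^2d)}$.

(b) (Bhatia, 1997, Theorem X.1.1.) For positive semidefinite $\mathbf K,\mathbf K'$, we have $\|\mathbf K^{1/2}-\mathbf K'^{1/2}\|\le\|\mathbf K-\mathbf K'\|^{1/2}$.

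(c) (Gaussian Poincaré inequality.) For continuously differentiable $F$, $\operatorname{Var}F(\mathbf G)\le\mathbb E\|\nabla F(\mathbf G)\|_2^2$.

(d) If $0\le x=O(\sqrt{\log d})$ and $0\le x'-x=O(1/\sqrt{\log d})$, then $\bar\Phi(x')=\Omega(\bar\Phi(x))$. This holds because $-(\log\bar\Phi)'(x)\le x+1$ for $x\ge0$.
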